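# An 8-Approximation in Near-Linear Time for Resource Allocation under Varying Capacity and the No-Bottleneck Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of jobs that compete for a resource whose supply changes over time. Each job comes with a list of alternative instances, each having an interval, a demand and a profit. At most one instance per job may be chosen, and the chosen instances must never exceed the supply. This is the unsplittable flow problem on a line with bag constraints. We work under the no-bottleneck assumption, which says that no demand exceeds the minimum capacity. The best ratio previously known in this setting is 17, obtained in $O(n^2)$ time by Chakaravarthy, Choudhury, Gupta, Roy and Sabharwal (ESA 2014), where $n$ is the number of instances. We give a deterministic primal-dual 8-approximation that uses $O(n\log n)$ arithmetic operations. Without the assumption, the same method improves the ratio from 9 to 6 for instances whose demand is at most half of the smallest capacity in their interval.

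## 1 Introduction

In the *unsplittable flow problem on a line* (`UFP`), jobs request a resource such as bandwidth or power during fixed time intervals. The amount available depends on the time, and we seek a most profitable set of requests that can be served together. Often a job can be run in several ways, for example at any point between its release time and its deadline. Listing these alternatives in a *bag*, from which only one may be picked, gives the following problem.

**`BagUFP` - Problem Definition:** There are timeslots $1,\dots,T$, and timeslot $t$ has capacity $c(t)$. A set $\mathcal U$ of $n$ *job instances* is partitioned into *jobs*, and $J_u$ denotes the job containing $u$. An instance $u$ has a demand $h(u)>0$, a profit $p(u)\ge 0$ and a *span* $[s(u),e(u)]$. It is *active* at the timeslots $t$ of its span, written $u\sim t$.

For $X\subseteq\mathcal U$, let $p(X)$ be its total profit, and let $h(X,t)$ be the total demand of its members active at $t$. We call $X$ *packable* if $h(X,t)\le c(t)$ for all $t$. It is *feasible* if it is packable and contains at most one instance of each job. The goal is a feasible set of maximum profit.

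*Remark.* Consecutive timeslots with the same active instances can be merged, keeping the smallest capacity. As in [6], we assume that this has been done, so $T=O(n)$. Running times count arithmetic operations and comparisons.

**Special Cases of `BagUFP`:** If every job has one instance, we obtain `UFP`. The *no-bottleneck assumption* (NBA) requires $\max_u h(u)\le\min_t c(t)$. The restriction of `BagUFP` to such inputs is called `BagNbaUFP`, and it is our main subject.

**Prior Work:** With unit demands and unit capacities, `BagUFP` is the weighted job interval selection problem. That problem is APX-hard [12] and has a 2-approximation [3,4]. Bar-Noy et al. [3] gave a 5-approximation for arbitrary demands and uniform capacity.

For `BagNbaUFP` with varying capacity, Chakaravarthy, Choudhury and Sabharwal [7] obtained the ratio 120 in near-linear time. Elbassioni et al. [9] reduced it to 65 by LP rounding. Chakaravarthy, Choudhury, Gupta, Roy and Sabharwal [6] reduced it to 17 with a primal-dual algorithm running in $O(n^2)$ time. Their paper is the closest to ours. Armbruster et al. [2] list 17 as the best known ratio in 2025, and we know of no later improvement.

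Without the NBA, an $O(\log n)$-approximation was given in [6] and improved to $O(\log n/\log\log n)$ by Grandoni, Ingala and Uniyal [10]. Without bags, there is a PTAS [11]. Within the running time $O(n^4)$, the ratio $25+\epsilon$ of Bonsma et al. [5] for `UFP` was lowered to 13 in [6].

**Our Results:** Our main result improves both the ratio and the running time of [6] under the NBA.

- A deterministic 8-approximation for `BagNbaUFP` running in $O(n\log n)$ time.

Part of the algorithm does not need the NBA. It improves two further results of [6], whose ratios were 9 and 13.

- A 6-approximation for `BagUFP` in $O(n\log n)$ time, when every demand is at most half of the smallest capacity in its span.
- A 10-approximation for `UFP` in $O(n^4)$ time.

We do not improve the asymptotic ratio for unrestricted `BagUFP`.

## 2 Overview

Write $t\prec t'$ if $c(t)<c(t')$, or if $c(t)=c(t')$ and $t<t'$. The *bottleneck timeslot* $\mathtt{bt}(u)$ is the $\prec$-least timeslot in the span of $u$. Its capacity is $\mathtt{bc}(u)$, and the *slack* of $u$ is $\mathtt{sl}(u)=\mathtt{bc}(u)-h(u)$. We repeatedly use the following standard fact (see, e.g., [8]), which holds because spans are intervals.

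**Observation 1.** *Suppose that some instances are active at $t$, and that their bottleneck timeslots are all at least $t$ or all at most $t$. Then they are all active at whichever of these bottleneck timeslots is nearest to $t$.*

An instance is *small* if $h(u)\le\mathtt{bc}(u)/2$, and *large* otherwise. The ratio 17 of [6] is the sum of 9 for small instances and 8 for large ones. We use a different partition.

Under the NBA, scale demands and capacities so that
$$h(u)\le 1\le c(t)\qquad\text{for all } u \text{ and } t.$$
Consider the three pairs
$$(h_1,\sigma_1)=\left(\tfrac{21}{40},\tfrac{19}{40}\right),\qquad (h_2,\sigma_2)=\left(\tfrac{25}{40},\tfrac{21}{40}\right),\qquad (h_3,\sigma_3)=\left(1,\tfrac{27}{40}\right).$$
An instance $u$ is *loose* if $h(u)\le h_i$ and $\mathtt{sl}(u)\ge\sigma_i$ for some $i$. Otherwise it is *tight*.

**Lemma 1 (Loose).** *`BagNbaUFP` restricted to loose instances has a 5-approximation running in $O(n\log n)$ time.*

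The procedure of [6] scans instances by decreasing bottleneck capacity and raises the dual variables of two critical timeslots for each. We start from that procedure and make three changes.

1. The raise is spread over a sequence of timeslots, with weights determined by their capacities.
2. The bottleneck order is used only while $\mathtt{bc}(u)>8/3$. The remaining instances are scanned by ending time, as in the uniform-capacity algorithm of [3].
3. The algorithm uses only 2 units of every capacity between 2 and $8/3$. This limits how much load the instances with low bottlenecks can bring to timeslots of high capacity.

**Lemma 2 (Tight).** *`BagNbaUFP` restricted to tight instances has a 3-approximation running in $O(n\log n)$ time.*

For this lemma we shorten every span to a *core*. Instances with disjoint cores are packable, while the cores of a packable set cover each timeslot at most twice.

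Let $S_1$ and $S_2$ be the outputs of the two procedures. The loose and tight parts of an optimal solution $\mathrm{Opt}$ are both feasible, so $p(\mathrm{Opt})\le 5p(S_1)+3p(S_2)$. Returning the better output proves the main theorem.

**Theorem 1.** *`BagNbaUFP` has a deterministic 8-approximation running in $O(n\log n)$ time.*

Our treatment of instances with high bottlenecks also gives the following.

**Lemma 3 (Small).** *`BagUFP` restricted to small instances has a 6-approximation running in $O(n\log n)$ time. The NBA is not required.*

Bonsma et al. [5] give a 4-approximation for `UFP` restricted to large instances, running in $O(n^4)$ time. Combining it with Lemma 3 in the same way yields the second theorem.

**Theorem 2.** *`UFP` has a 10-approximation running in $O(n^4)$ time.*

Section 3 describes the framework shared by our procedures. Section 4 proves Lemmas 1 and 3, and Section 5 proves Lemma 2.

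## 3 The Two-Phase Framework

We use the two-phase method of [3,4,6] in an abstract form. With charges in $\{0,1\}$, it is essentially the algorithm for sequentially $k$-independent graphs [1,13]. We include the proof for completeness.

A *charging scheme of cost $D$* for a set of instances consists of:

- an ordering, in which $\mathrm{succ}(u)$ denotes the instances strictly after $u$;
- a family of packable sets, called *admissible*, that includes the empty set;
- a *charge* $\kappa(u,v)\ge0$ for every $u$ and every $v\in\mathrm{succ}(u)$.

For every $u$, two conditions must hold.

**(P1)** If $X\subseteq\mathrm{succ}(u)$ is admissible and $X\cup\{u\}$ is not, then $\sum_{v\in X}\kappa(u,v)\ge1$.

**(P2)** If $Y\subseteq\mathrm{succ}(u)$ is packable, then $\sum_{v\in Y}\kappa(u,v)\le D$.

### 3.1 Algorithm

Let $\lambda(u,v)=\kappa(u,v)+1$ if $J_u=J_v$, and let $\lambda(u,v)=\kappa(u,v)$ otherwise.

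**Forward Phase:** Scan the instances in order and compute
$$\delta(v)=\max\Big\{0,\;p(v)-\sum_{u:\,v\in\mathrm{succ}(u)}\lambda(u,v)\,\delta(u)\Big\}.\tag{1}$$
Call $v$ *raised* if $\delta(v)>0$.

**Reverse Phase:** Start with $S=\emptyset$ and scan the raised instances in reverse order. Add $u$ to $S$ if $S\cup\{u\}$ is admissible and $S$ contains no instance of $J_u$. Output $S$, which is feasible.

### 3.2 Analysis

**Lemma 4.** *Given a charging scheme of cost $D$, the algorithm is a $(D+1)$-approximation.*

*Proof.* For a set $Y$, define
$$a_u(Y)=|Y\cap\{u\}|+\sum_{v\in Y\cap\mathrm{succ}(u)}\lambda(u,v).$$
Summing (1) over $v\in Y$ gives $p(Y)\le\sum_u a_u(Y)\delta(u)$, with equality when all members of $Y$ are raised.

A feasible set $Y$ contains at most one member of $J_u$. By (P2), $a_u(Y)\le D+1$, and so $p(Y)\le(D+1)\sum_u\delta(u)$.

Next, $a_u(S)\ge1$ for every raised $u$. This is immediate if $u\in S$. Otherwise, $u$ was rejected when the current solution was the admissible set $S\cap\mathrm{succ}(u)$. Either this set contains an instance of $J_u$, or (P1) applies to it. All members of $S$ are raised, so $p(S)\ge\sum_u\delta(u)$. ∎

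Our charges will be rationals of polynomial bit length. The positive values of $\delta$ solve a triangular linear system in these charges, so they also have polynomial bit length.

## 4 Loose Job Instances

We construct a charging scheme of cost 4 for the loose instances. Write $x^+=\max\{x,0\}$.

### 4.1 Algorithm

**Ordering:** A loose instance is *high* if $\mathtt{bc}(u)>8/3$, and *low* otherwise. The high instances come first, in $\prec$-decreasing order of their bottleneck timeslots. Those with the same bottleneck timeslot are ordered by increasing ending time. The low instances follow, by increasing ending time. Remaining ties are broken arbitrarily.

**Admissible Sets:** Define
$$\hat c(t)=\begin{cases}2&\text{if } 2<c(t)\le 8/3,\\ c(t)&\text{otherwise.}\end{cases}$$
A set $X$ is admissible if $h(X,t)\le\hat c(t)$ for all $t$. Since $\hat c\le c$, such a set is packable.

**Charges:** Fix $u$, and write $h=h(u)$ and $b=\mathtt{bc}(u)$. We define a step size $\Delta$ and a function $\rho$ on $[0,\infty)$.

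If $u$ is high, let $\sigma=b-h$, $\Delta=b/300$, and
$$\rho(y)=\begin{cases}1/\sigma& y\le b,\\ 1/(y-h)& b<y\le b+h,\\ (2b-y)^+/(b\sigma)& y>b+h.\end{cases}\tag{2}$$

If $u$ is low, let $\hat b=\min\{b,2\}$, $\sigma=\hat b-h$, $\Delta=1/300$, and
$$\rho(y)=\begin{cases}1/\sigma& y\le\hat b,\\ 1/(y-h)&\hat b<y\le2,\\ 1/(2-h)&2<y\le 8/3,\\ (4-y)^+/(2(2-h))& y>8/3.\end{cases}\tag{3}$$

In both cases $\sigma>0$, the function $\rho$ is non-increasing, and $\rho(1200\Delta)=0$.

We now place weights on timeslots. Let $y_j=j\Delta$. For $j=1,\dots,1200$, let $t_j$ be the rightmost timeslot in the span of $u$ with capacity at most $y_j$. If $t_j$ exists, add $\rho(y_{j-1})-\rho(y_j)$ to its weight. We call these the *staircase weights* of $u$.

If $u$ is high, also let $t^-$ be the rightmost timeslot before $s(u)$ with capacity at most $b$. If it exists, give it weight $1/\sigma$.

Let $w_u(t)$ be the total weight placed on $t$, and define
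$$W_u(v)=\sum_{t:\,v\sim t}w_u(t),\qquad \kappa(u,v)=h(v)\,W_u(v).$$

In primal-dual terms, the forward phase keeps a variable $\alpha(J)$ for each job and $\beta(t)$ for each timeslot, all initially zero. When it reaches $u$, it sets
$$\delta(u)=\Big(p(u)-\alpha(J_u)-h(u)\sum_{t:\,u\sim t}\beta(t)\Big)^+.$$
It then adds $\delta(u)$ to $\alpha(J_u)$ and $\delta(u)w_u(t)$ to each $\beta(t)$. This computes (1).

### 4.2 Analysis

We keep $u$ fixed and use the notation above.

**Lemma 5.**

*(i) The staircase weights contribute at most $\Delta\rho(0)+\int_0^\infty\rho(y)\,dy$ to $\sum_t w_u(t)c(t)$.*

*(ii) If $v$ is active at $e(u)$ and at a timeslot $t$ in the span of $u$, then $W_u(v)\ge\rho(c(t))$.*

*Proof.* Since $c(t_j)\le y_j$, the contribution in (i) is at most
$$\sum_{j\ge1}y_j\big(\rho(y_{j-1})-\rho(y_j)\big)=\Delta\sum_{j\ge0}\rho(y_j)\le\Delta\rho(0)+\int_0^\infty\rho(y)\,dy.$$

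For (ii), choose $k\ge1$ with $y_{k-1}<c(t)\le y_k$. For $k\le j\le1200$, the timeslot $t_j$ exists and lies in $[t,e(u)]$, so $v$ is active there. These weights sum to $\rho(y_{k-1})\ge\rho(c(t))$. ∎

**Lemma 6.** *Condition (P2) holds with $D=4$.*

*Proof.* For a packable set $Y$,
$$\sum_{v\in Y}\kappa(u,v)=\sum_t w_u(t)\,h(Y,t)\le\sum_t w_u(t)\,c(t).$$
We show that the last sum is less than 4.

*High instances.* Put $r=b/\sigma$. The integral of (2) is $r+\ln r+1/(2r)$. Also $\Delta\rho(0)=r/300$, and the timeslot $t^-$ contributes at most $r$. By Lemma 5(i), the sum is at most
$$f(r)=\Big(2+\frac1{300}\Big)r+\ln r+\frac1{2r}.\tag{4}$$
The function $f$ is increasing for $r\ge1$. Since $h\le1$ and $b>8/3$, we have $1<r<8/5$, and $f(8/5)<3.988$.

*Low instances.* The four pieces of (3) have integrals
$$1+\frac h\sigma,\qquad \ln\frac{2-h}{\sigma},\qquad \frac{2}{3(2-h)},\qquad \frac{4}{9(2-h)}.$$
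By Lemma 5(i), the sum is at most
$$g(h,\sigma)=1+\frac{h+1/300}{\sigma}+\ln\frac{2-h}{\sigma}+\frac{10}{9(2-h)}.$$
On the region $0<h\le1$, $0<\sigma\le2-h$, the function $g$ is decreasing in $\sigma$. It is increasing in $h$ because
$$\frac{\partial g}{\partial h}=\frac1\sigma-\frac1{2-h}+\frac{10}{9(2-h)^2}>0.$$

As $u$ is loose, there is an $i$ with $h\le h_i$ and $\mathtt{sl}(u)\ge\sigma_i$. If $b\le2$, then $\sigma=\mathtt{sl}(u)$. Otherwise $\sigma=2-h\ge1$. In both cases $\sigma\ge\sigma_i$, so
$$g(h,\sigma)\le g(h,\sigma_i)\le g(h_i,\sigma_i).$$
The table bounds these three values. All entries are rounded up.

| $i$ | $(h_i+1/300)/\sigma_i$ | $\ln((2-h_i)/\sigma_i)$ | $10/(9(2-h_i))$ | bound on $g(h_i,\sigma_i)$ |
|---|---|---|---|---|
| 1 | 1.1123 | 1.1331 | 0.7533 | 3.9987 |
| 2 | 1.1969 | 0.9629 | 0.8081 | 3.9679 |
| 3 | 1.4865 | 0.3931 | 1.1112 | 3.9908 |

Each is less than 4. ∎

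For (P1), we will divide the instances that block $u$ into two groups. One group is charged at a high rate, and the other has bounded total demand. The next inequality combines them, and explains the last pieces of (2) and (3).

**Lemma 7.** *Let $0<h<K\le y$. If $P,R\ge0$, $R\le K$ and $P+R\ge y-h$, then*
$$\frac{P}{K-h}+\frac{(2K-y)^+}{K(K-h)}\,R\ge1.$$

*Proof.* Let $a=(2K-y)^+/K$, which lies in $[0,1]$. Then
$$P+aR=(P+R)-(1-a)R\ge y-h-K+(2K-y)^+\ge K-h.\qquad∎$$

**Lemma 8.** *Condition (P1) holds.*

*Proof.* Let $X\subseteq\mathrm{succ}(u)$ be admissible, and suppose that $X\cup\{u\}$ is not. Then some timeslot $t$ in the span of $u$ satisfies
$$h(X,t)>\hat c(t)-h.\tag{5}$$
Put $y=c(t)$, so that $y\ge b$. Let $A$ be the set of members of $X$ active at $t$. It suffices to prove $\sum_{v\in A}h(v)W_u(v)\ge1$.

*Case 1: $u$ is high.* Here $\hat c(t)=y$. By the ordering, every $v\in A$ has $\mathtt{bt}(v)\preceq\mathtt{bt}(u)$, and in particular $\mathtt{bc}(v)\le b$. There are three types of $v$.

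- *$\mathtt{bt}(v)<s(u)$.* Then $t^-$ exists and lies between $\mathtt{bt}(v)$ and $t$. Hence $v\sim t^-$ and $W_u(v)\ge1/\sigma$.
- *$\mathtt{bt}(v)$ lies in the span of $u$.* Then $\mathtt{bt}(u)\preceq\mathtt{bt}(v)$, so the two bottleneck timeslots coincide. Thus $v$ is high, and the ordering gives $e(v)\ge e(u)$. So $v$ is active at $\mathtt{bt}(u)$ and at $e(u)$, and Lemma 5(ii) gives $W_u(v)\ge\rho(b)=1/\sigma$.
- *$\mathtt{bt}(v)>e(u)$.* Then $v$ is active at $t$ and at $e(u)$, so $W_u(v)\ge\rho(y)$.

Let $P$ be the total demand of the first two types, and $R$ that of the third. By Observation 1, the instances of the third type share a timeslot of capacity at most $b$. Hence $R\le b$. By (5), $P+R>y-h$. Moreover,
$$\sum_{v\in A}h(v)W_u(v)\ge P/\sigma+\rho(y)R.$$
If $y\le b+h$, then $1/\sigma\ge\rho(y)=1/(y-h)$, so the right side is at least 1. If $y>b+h$, it is at least 1 by Lemma 7 with $K=b$.

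*Case 2: $u$ is low and $y\le8/3$.* Every $v\in A$ is low and has $e(v)\ge e(u)$, so it is active at $e(u)$. By Lemma 5(ii) and (3),
$$W_u(v)\ge\rho(y)=\frac1{\hat c(t)-h}.$$
The claim follows from (5).

*Case 3: $u$ is low and $y>8/3$.* Now $\hat c(t)=y$. As in Case 2, every $v\in A$ is low and active at $e(u)$.

Consider $v\in A$ with $\mathtt{bt}(v)\le t$. If $\mathtt{bt}(v)\ge s(u)$, then $\mathtt{bt}(v)$ lies in the span of $u$. Otherwise $v$ is active on the entire span of $u$, including $\mathtt{bt}(u)$. Either way, $v$ is active at a timeslot in the span of $u$ whose capacity is at most $8/3$. Lemma 5(ii) gives $W_u(v)\ge\rho(8/3)=1/(2-h)$. Let $P$ be the total demand of these instances.

Each remaining $v\in A$ has $\mathtt{bt}(v)>t$ and $W_u(v)\ge\rho(y)$. By Observation 1, these instances share a timeslot $t'$ with $c(t')\le8/3$. Since $X$ is admissible, their total demand $R$ is at most $\hat c(t')\le2$.

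By (5), $P+R>y-h$. Lemma 7 with $K=2$ completes the proof. ∎

**Proof of Lemma 1.** Lemmas 4, 6 and 8 give the ratio 5.

For the running time, store the capacities in a range-minimum tree. Each bottleneck timeslot, each $t_j$ and each $t^-$ can then be found in $O(\log n)$ time. Store $\beta$ in a tree supporting point updates and range sums. The forward phase makes one query and $O(1)$ updates per instance.

In the reverse phase, store $\hat c(t)-h(S,t)$ in a tree supporting range additions and range minima. Testing and adding an instance then takes $O(\log n)$ time. Including sorting, the total is $O(n\log n)$. ∎

**Proof of Lemma 3.** Take $\hat c=c$, and treat every small instance as high. Neither Case 1 of Lemma 8 nor the derivation of (4) uses the NBA. For a small instance, $r=b/(b-h)\le2$, so the scheme has cost at most $f(2)<4.95$. Lemma 4 gives a ratio below 6, and the implementation is unchanged. ∎

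## 5 Tight Job Instances

We return to the NBA and construct a charging scheme of cost 2. Every tight instance $v$ has the following properties.

- **(a)** $h(v)>21/40$. Otherwise $\mathtt{sl}(v)\ge1-21/40=\sigma_1$, and $v$ would be loose.
- **(b)** $\mathtt{bc}(v)<67/40$. Indeed, $h(v)\le1=h_3$, so $\mathtt{sl}(v)<27/40$.
- **(c)** If $\mathtt{sl}(v)\ge21/40$, then $h(v)>25/40$. Otherwise the pair $(h_2,\sigma_2)$ would make $v$ loose.

### 5.1 Algorithm

Define
$$\theta(v)=\max\{67/40,\;1+h(v)\}.$$
Let $\ell(v)$ be the leftmost timeslot in the span of $v$ with capacity less than $\theta(v)$. By (b), it exists and satisfies $\ell(v)\le\mathtt{bt}(v)$. The *core* of $v$ is the interval $[\ell(v),e(v)]$, which contains $\mathtt{bt}(v)$.

Order the tight instances by increasing ending time. A set is admissible if its cores are pairwise disjoint. Let $\kappa(u,v)=1$ if $e(u)$ lies in the core of $v$, and $\kappa(u,v)=0$ otherwise. Run the algorithm of Section 3.

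### 5.2 Analysis

**Lemma 9.** *A set of tight instances with pairwise disjoint cores is packable.*

*Proof.* Fix $t$. Let $v_1,\dots,v_k$ be the members active at $t$, listed by their cores from left to right. For $j\ge2$,
$$s(v_j)\le t\le e(v_1)<\ell(v_j).$$
By the definition of $\ell(v_j)$, every timeslot in $[t,\ell(v_j)-1]$ has capacity at least $\theta(v_j)$.

If $k\ge3$, the core of $v_2$ lies inside $[t,\ell(v_3)-1]$. Then $\mathtt{bc}(v_2)\ge67/40$, contradicting (b). If $k=2$, then $c(t)\ge1+h(v_2)\ge h(v_1)+h(v_2)$. If $k\le1$, the NBA suffices. ∎

**Lemma 10.** *In a packable set of tight instances, no timeslot lies in three cores.*

*Proof.* Suppose that three cores share a timeslot. Among their instances, let $v$ have the largest $\ell(v)$, and put $t=\ell(v)$. All three instances are active at $t$, so their total demand $H$ satisfies
$$H\le c(t)<\theta(v).$$

Applying (a) to the two instances other than $v$ gives $H>1+h(v)$.

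Two of the three instances have bottleneck timeslots that are both at most $t$ or both at least $t$. By Observation 1, we can name them $x$ and $x'$ so that both are active at $\mathtt{bt}(x)$. Packability gives $\mathtt{sl}(x)\ge h(x')>21/40$. By (c), $h(x)>25/40$. Together with (a), this yields
$$H>\frac{25+21+21}{40}=\frac{67}{40}.$$
The two lower bounds give $H>\theta(v)$, a contradiction. ∎

**Proof of Lemma 2.** By Lemma 9, admissible sets are packable. If the core of some $v\in\mathrm{succ}(u)$ meets the core of $u$, then $\ell(v)\le e(u)\le e(v)$, so $\kappa(u,v)=1$. This proves (P1). Lemma 10, applied at $e(u)$, proves (P2) with $D=2$. Lemma 4 gives the ratio 3.

Each core is found in $O(\log n)$ time with a range-minimum tree. To evaluate (1), keep the sum of the values $\delta$ for each job, record each $\delta(u)$ at position $e(u)$, and take a range sum over the core of $v$. In the reverse phase, the core of $u$ avoids all selected cores exactly when $e(u)$ precedes the leftmost of them. The total time is $O(n\log n)$. ∎
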